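\documentclass[letterpaper,10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\kp}{k_{\mathrm{P}}}
\newcommand{\ki}{k_{\mathrm{I}}}

\begin{document}

\title{Bearing-Based Formation Maneuvering at Constant Leader
Velocities:\\ An Elementary Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
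\maketitle

\begin{abstract}
This paper gives a short proof of the global convergence theorem of Zhao and
Zelazo for proportional-integral bearing-based formation control.
The theorem concerns single integrators on a fixed undirected graph, with an
infinitesimally bearing rigid target formation and at least two leaders moving
at constant velocities.
It states that the followers track the target globally and exponentially for all
positive gains.
We multiply the tracking error by a growing exponential and observe that the
mechanical energy of the product cannot increase.
The proof starts from the definition of rigidity and uses no characteristic
polynomial, diagonalization, or stability theorem.
It also supplies an explicit convergence rate.
\end{abstract}

\section{Introduction}

Translating or dilating a formation does not change the bearings between its
agents.
A few leaders can therefore move and resize a formation whose shape is specified
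by bearings.
Zhao and Zelazo \cite{ZZ} proposed a distributed proportional-integral (PI)
control law for this purpose.
Their main result \cite[Theorem~2]{ZZ} is that, on a fixed undirected graph, the
followers converge globally and exponentially to an infinitesimally bearing
rigid target, provided that there are at least two leaders and the leader
velocities are constant.
A survey of the subject is given in \cite{survey}.

The proof in \cite{ZZ} is spectral.
It imports the positive definiteness of a matrix $\L_{ff}$ from the theory of
network localizability \cite{loc}.
It then reduces a block determinant, locates the roots of the resulting
quadratics, and applies the theorem that a Hurwitz matrix generates an
exponentially decaying flow.
The shortest version of this argument that we know is
\cite[Theorem~3]{journal}, which treats an equivalent error system arising from
double integrators and has the same steps.
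Recent work on the analogous angle-based PI system also relies on the Hurwitz
property \cite{angle}.

In this paper, one differentiation of an energy replaces the determinant, the
root analysis, and the stability theorem.
The tracking error $\delta$ obeys a mass-spring-damper equation.
So does $e^{\gamma t}\delta$, and for an explicit $\gamma>0$ its damping is still
nonnegative and its stiffness still positive.
Hence $e^{\gamma t}\delta$ is bounded, which is the desired exponential decay.
We also derive the positive definiteness of $\L_{ff}$ directly, so no result of
rigidity or localizability theory is assumed.

Both ingredients have earlier sources.
The exponential substitution is the \emph{spectral shift}, which Veseli\'c
\cite{veselic} used to bound the energy decay of abstract damped systems.
Optimal decay rates of abstract damped wave equations are studied in \cite{DLP},
and we claim no new result about such equations.
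Our Lemma~\ref{lem} condenses ideas from the proofs of
\cite[Lemma~1, Theorem~2, and Corollary~2]{loc}.
The contribution here is the resulting elementary proof of the whole formation
theorem, in which the shift can be read off from two scalar inequalities.

\section{Notations and Preliminaries}

Only definitions are needed from bearing rigidity theory.
They are taken from \cite{rigidity}.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $I$ for an identity matrix, and
$\one_n\otimes a$ for the stack of $n$ copies of a vector $a$.
For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semi-definite.
Given a unit vector $g\in\R^d$, put $P_g\triangleq I-gg^T$.
Then $P_g=P_g^T=P_g^2=P_{-g}$, and $P_gx=0$ exactly when $x$ is a multiple
of~$g$.

\subsection{Preliminaries on Bearing Rigidity}

Fix $d\ge2$ and an undirected graph $\G=(\V,\E)$ with $\V=\{1,\dots,n\}$ and
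neighbor sets $\N_i$.
A \emph{formation} $\G(p)$ places the vertices at distinct points
$p_1,\dots,p_n\in\R^d$, stacked into $p\in\R^{dn}$.
Its \emph{bearings} are
\[
g_{ij}\triangleq\frac{p_j-p_i}{\|p_j-p_i\|},\qquad (i,j)\in\E .
\]
Let $F_B(p)$ be the list of these bearings and $R_B(p)$ the Jacobian of $F_B$ at
$p$.
The solutions $x$ of $R_B(p)x=0$ are the \emph{infinitesimal bearing motions}.

\begin{definition}[Infinitesimal Bearing Rigidity]\label{def:rigid}
$\G(p)$ is \emph{infinitesimally bearing rigid} if each infinitesimal bearing
motion $x$ combines a translation and a scaling: there are $a\in\R^d$ and
$b\in\R$ with $x_i=a+bp_i$ for all $i\in\V$.
\end{definition}

\section{Problem Statement}

The agents in $\V_\ell=\{1,\dots,n_\ell\}$ are \emph{leaders}, and those in the
nonempty set $\V_f=\V\setminus\V_\ell$ are \emph{followers}.
The subscripts $\ell$ and $f$ mark the corresponding blocks of vectors and
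matrices.
The leaders move according to $\dot p_\ell=v_\ell^*$, where $v_\ell^*$ is an
arbitrary constant vector.
The control input of each follower is its velocity.
The desired shape is given by constant unit vectors $g_{ij}^*=-g_{ji}^*$,
$(i,j)\in\E$.

\begin{definition}[Target Formation]
A \emph{target formation at time $t$} is a formation whose bearings are
$g_{ij}^*$ and whose leaders are at $p_\ell(t)$.
\end{definition}

\begin{problem}[Formation Maneuvering]\label{prob}
Using only the relative positions of neighbors, drive the followers
asymptotically to their places in the moving target formation.
\end{problem}

\begin{assumption}\label{ass}
There are at least two leaders, and at some time $t_0\ge0$ there is an
infinitesimally bearing rigid target formation $\G(p^0)$.
\end{assumption}

This is the hypothesis of \cite{ZZ}, except that we require it at only one
instant.

\section{Control Law and\\ Convergence Analysis}

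We recall the control law, prove the convergence theorem, and then deduce the
motion of the centroid and the scale.

\subsection{The Distributed PI Control Law}

Define the \emph{bearing Laplacian} $\L\in\R^{dn\times dn}$ by
\begin{equation}\label{eq:L}
(\L x)_i\triangleq\sum_{j\in\N_i}P_{g_{ij}^*}(x_i-x_j),\qquad i\in\V .
\end{equation}
It is symmetric because $\G$ is undirected and $P_{g_{ij}^*}=P_{g_{ji}^*}$ is
symmetric.
The control law proposed in \cite{ZZ} for Problem~\ref{prob} is
\begin{equation}\label{eq:law}
\begin{aligned}
\dot p_f&=-\kp(\L_{ff}p_f+\L_{f\ell}p_\ell)-\ki\xi,\\
\dot\xi&=\L_{ff}p_f+\L_{f\ell}p_\ell,
\end{aligned}
\end{equation}
where $\kp,\ki>0$ are the gains and $\xi$ is the integrator state.
This is a linear system whose input is affine in $t$, so its solutions are
smooth and defined for all $t\ge0$.

\subsection{Convergence Analysis}

Rigidity is used only in the following lemma.

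\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, $\L_{ff}$ is positive definite.
\end{lemma}

\begin{proof}
Extend any $x_f$ to $x\in\R^{dn}$ by setting $x_\ell=0$.
Pairing the two terms that each edge contributes to \eqref{eq:L} gives
\[
x_f^T\L_{ff}x_f=x^T\L x
=\sum_{\text{edges }\{i,j\}}\|P_{g_{ij}^*}(x_j-x_i)\|^2 .
\]
If this sum vanishes, then on every edge $x_j-x_i$ is a multiple of
$p_j^0-p_i^0$.
Thus $F_B(p^0+\varepsilon x)$ is constant for small $|\varepsilon|$, and so
$R_B(p^0)x=0$.
By Definition~\ref{def:rigid}, $x_i=a+bp_i^0$ for all $i$.
Since $x_1=x_2=0$ and $p_1^0\ne p_2^0$, we get $b=0$ and $a=0$.
Hence $x_f=0$.
\end{proof}

Let $\sigma>0$ be the minimum of $x_f^T\L_{ff}x_f$ on the unit sphere, so that
$\L_{ff}\succeq\sigma I$.
Define
\[
p_f^*(t)\triangleq-\L_{ff}^{-1}\L_{f\ell}p_\ell(t),\qquad
v_f^*\triangleq-\L_{ff}^{-1}\L_{f\ell}v_\ell^*,
\]
and let $p^*(t)$ be the stack of $p_\ell(t)$ and $p_f^*(t)$.
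The follower rows of $\L x=0$ show that
\begin{equation}\label{eq:unique}
\L x=0,\quad x_\ell=p_\ell(t)\quad\Longrightarrow\quad x=p^*(t).
\end{equation}
A target formation makes every term of \eqref{eq:L} vanish.
Whenever one exists at time $t$, it is therefore $\G(p^*(t))$.
The tracking error is $\delta\triangleq p_f-p_f^*$.

The next statement is \cite[Theorem~2]{ZZ}, with a rate added.

\begin{theorem}[Global Convergence]\label{thm:main}
Suppose that Assumption~\ref{ass} holds, $v_\ell^*$ is constant, and
$\kp,\ki>0$. Put
\[
\xi_\infty\triangleq\frac{\L_{ff}^{-1}\L_{f\ell}v_\ell^*}{\ki},\qquad
\gamma\triangleq\min\Big\{\frac{\kp\sigma}{2},\frac{\ki}{\kp}\Big\}.
\]
There is a constant $C$, depending only on $\L_{ff}$ and the gains, such that
every solution of \eqref{eq:law} satisfies, for all $t\ge0$,
\begin{multline}\label{eq:bound}
\|\delta(t)\|+\|\dot p_f(t)-v_f^*\|+\|\xi(t)-\xi_\infty\|\\
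\le Ce^{-\gamma t}\big(\|\delta(0)\|+\|\xi(0)-\xi_\infty\|\big).
\end{multline}
\end{theorem}

\begin{proof}
Since $\dot\delta=\dot p_f-v_f^*$ and $v_f^*=-\ki\xi_\infty$, the law
\eqref{eq:law} reads
\begin{equation}\label{eq:error}
\dot\delta=-\kp\L_{ff}\delta-\ki(\xi-\xi_\infty),\qquad
\dot\xi=\L_{ff}\delta .
\end{equation}
Hence $\ddot\delta+\kp\L_{ff}\dot\delta+\ki\L_{ff}\delta=0$.
Substituting $\delta=e^{-\gamma t}u$ gives $\ddot u+D\dot u+Ku=0$, where, by the
choice of~$\gamma$,
\begin{align*}
D&\triangleq\kp\L_{ff}-2\gamma I\succeq0,\\
K&\triangleq\gamma^2I+(\ki-\gamma\kp)\L_{ff}\succeq\gamma^2I .
\end{align*}
The energy $E\triangleq\|\dot u\|^2+u^TKu$ satisfies
\[
\dot E=2\dot u^T(\ddot u+Ku)=-2\dot u^TD\dot u\le0 .
\]
Thus $\|\dot u\|$ and $\gamma\|u\|$ never exceed $\sqrt{E(0)}$.
It follows that $\delta=e^{-\gamma t}u$ and
$\dot\delta=e^{-\gamma t}(\dot u-\gamma u)$ are bounded by constant multiples of
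$e^{-\gamma t}\sqrt{E(0)}$.
By \eqref{eq:error}, so is $\xi-\xi_\infty$.
Finally, $u(0)=\delta(0)$ and $\dot u(0)=\dot\delta(0)+\gamma\delta(0)$, so
\eqref{eq:error} makes $E(0)$ a fixed quadratic form in
$(\delta(0),\xi(0)-\xi_\infty)$.
This proves \eqref{eq:bound}.
\end{proof}

The proof of the main theorem is now complete.
It is worth comparing it with the textbook alternatives to the Hurwitz argument.
Without the shift, the derivative of the energy is only semi-definite.
One must then invoke LaSalle's principle and upgrade asymptotic stability to
exponential stability, or add a cross term to the energy and estimate it.
A modal proof needs the spectral theorem and the solutions of the underdamped,
critically damped, and overdamped scalar equations.
After the shift we need only boundedness, for which a semi-definite derivative
suffices, and all damping regimes are covered at once.

\subsection{Centroid and Scale Dynamics}

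For completeness, we also recover the maneuvering results of \cite{ZZ}.
The \emph{centroid} and the \emph{scale} of $p$ are
\[
c(p)\triangleq\frac1n\sum_{i\in\V}p_i,\qquad
s(p)\triangleq\frac{\|p-\one_n\otimes c(p)\|}{\sqrt n}.
\]
Put $q\triangleq p^0-\one_n\otimes c(p^0)$, which is nonzero.

\begin{theorem}[Translation and Scaling]\label{thm:scale}
In the setting of Theorem~\ref{thm:main}, suppose that $v_i^*=v_c+\kappa q_i$
for all $i\in\V_\ell$, where $v_c\in\R^d$ and $\kappa\in\R$.
Let $\rho(t)\triangleq1+\kappa(t-t_0)$.
Whenever $\rho(t)>0$, $\G(p^*(t))$ is the target formation and
\[
\dot c(p^*(t))=v_c,\qquad \dot s(p^*(t))=\kappa s(p^0).
\]
Along every solution of \eqref{eq:law}, $\dot c(p(t))\to v_c$ and
$\dot s(p(t))\to|\kappa|s(p^0)$.
If $\kappa\ge0$, then also $g_{ij}(t)\to g_{ij}^*$ on every edge.
\end{theorem}

\begin{proof}
We have
\[
p^*(t)=\one_n\otimes\big(c(p^0)+(t-t_0)v_c\big)+\rho(t)q
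\]
by \eqref{eq:unique}, because the right-hand side is annihilated by $\L$ and has
leader block $p_\ell(t)$.
Its centroid is $c(p^0)+(t-t_0)v_c$, its scale is $|\rho(t)|s(p^0)$, and
$p_j^*-p_i^*=\rho(t)(p_j^0-p_i^0)$.
This gives the claims about $p^*$.

Let $z\triangleq p-\one_n\otimes c(p)$.
Theorem~\ref{thm:main} gives $\dot c(p)\to v_c$, $z-\rho q\to0$, and
$\dot z\to\kappa q$.
Since $|\rho(t)|\ge1$ for large $t$, we have $z/\rho\to q$.
Hence $z/\|z\|\to\pm q/\|q\|$, with the minus sign exactly when $\kappa<0$.
Therefore
\[
\dot s(p)=\frac{z^T\dot z}{\sqrt n\,\|z\|}\to|\kappa|s(p^0).
\]
If $\kappa\ge0$, then $\rho$ is eventually positive and
$(p_j-p_i)/\rho\to p_j^0-p_i^0\ne0$, so $g_{ij}\to g_{ij}^*$.
\end{proof}

Two remarks relate this to \cite[Propositions~1 and~2, Theorem~3]{ZZ}.
First, the radial speeds used there are $\alpha_i=\kappa\|q_i\|$, so that
$\kappa s(p^0)=\sgn(\kappa)(\frac1n\sum_{i\in\V}\alpha_i^2)^{1/2}$, as in those
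statements.
Second, if $\kappa<0$, the target collapses to a point at time $t_0+1/|\kappa|$.
A target that exists for all $t>0$, as assumed in \cite{ZZ}, thus has
$\kappa\ge0$, and then $\dot s(p)$ converges to $\dot s(p^*)$.

\section{Examples}

Two examples illustrate the rate $\gamma$.
Neither is needed for the proofs above.
In the plane, let the target have one follower at the origin and $2N$ leaders at
$j(\cos\theta,\pm\sin\theta)$, $j=1,\dots,N$, where $0<\theta\le\pi/4$.
Let $\G$ be complete.

This formation satisfies Assumption~\ref{ass}.
Indeed, the derivative of $g_{ij}$ along $x$ is
$P_{g_{ij}}(x_j-x_i)/\|p_j-p_i\|$, so an infinitesimal bearing motion has
$x_j-x_i$ parallel to $p_j-p_i$ for all $i,j$.
After subtracting a translation and a scaling, it vanishes at the follower and at
one leader on the upper ray.
If it vanishes at two agents, it vanishes at every agent off the line through
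them.
It therefore vanishes on the lower ray, and then on the upper ray.

Here $\L_{ff}=2N\,\diag(\sin^2\theta,\cos^2\theta)=\diag(\sigma,2N-\sigma)$, and
any $\sigma\in(0,N]$ can be obtained by choosing $\theta$.
Let $w$ be a coordinate vector with $\L_{ff}w=\mu w$.
Since $p_f(0)$ and $\xi(0)$ are free, $\delta(t)=\mathrm{Re}(e^{\lambda t})w$ is
a possible tracking error whenever
\begin{equation}\label{eq:roots}
\lambda^2+\kp\mu\lambda+\ki\mu=0 .
\end{equation}

For the first example, fix $\kp$, $\ki$, and $\sigma$.
If $\kp\sigma/2\le\ki/\kp$, the roots of \eqref{eq:roots} for $\mu=\sigma$ are
nonreal, with real part $-\kp\sigma/2=-\gamma$.
Otherwise, take $\mu=2N-\sigma$ and let $N\to\infty$; one root tends to
$-\ki/\kp=-\gamma$.
Thus $\gamma$ is the largest rate in \eqref{eq:bound} that can be guaranteed
from $\kp$, $\ki$, and $\sigma$ alone.

For the second, take $N=1$, $\theta=\pi/4$, and $\kp=\ki=1$.
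The roots are $(-1\pm\mathrm{i}\sqrt3)/2$.
The inequality $\lambda<-\ki/\kp$ asserted in the proof of \cite[Lemma~3]{ZZ}
therefore fails in general, even for real parts.
The conclusion of that lemma is unaffected, and \cite{journal} uses only
$\mathrm{Re}\,\lambda<0$.
Theorem~\ref{thm:main} gives the valid bound $\mathrm{Re}\,\lambda\le-\gamma$.

\section{Conclusion}

For a fixed undirected graph, an infinitesimally bearing rigid target, and at
least two leaders with constant velocities, the global exponential convergence
of the PI law follows from one sum of squares and one energy identity.
Both use the symmetry of the bearing Laplacian, so the argument does not cover
general directed graphs.

\end{document}
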